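# Exact selection of the valid and relevant moments: Separation rates for GMM with exponentially many moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives conditions under which the valid and relevant moments in a generalized method of moments (GMM) problem are recovered exactly from $k$ candidates, where $k$ may far exceed the sample size $n$. We assume a parameter of fixed dimension, a known identifying set of moments, $\beta$-mixing data, a well-conditioned long-run covariance matrix, and regularity of all normalized linear combinations of the valid moments. Under eighth-order integrability, a recursive thresholding procedure finds the unique smallest set that carries all the information in the valid moments, and it estimates the parameter efficiently. Each invalid moment must be violated by a large multiple of $(\log k/n)^{1/2}$, and each member of that set must reduce the asymptotic variance by a large multiple of $m\log k/n$. Here $m$ is a block length that absorbs dependence and non-smoothness, $k\to\infty$, and $m\log k=o(n)$. The numbers of relevant, redundant and invalid moments are otherwise unrestricted. This removes the bound on redundant moments in Cheng and Liao (2015) and covers joint redundancy, which they leave open. Lower bounds show that the relevance threshold has the optimal order for Lipschitz moments with independent data, for Lipschitz moments with geometrically mixing data when $\log k\le n^{1-\gamma}$, and for quantile moments with independent data. The three orders differ.

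*JEL classification:* C13, C26, C52

*Keywords:* GMM; Many moments; Minimax lower bound; Moment selection; Redundancy

## 1. Introduction

A researcher with a long list of candidate moment conditions wants to discard those that are false and those that add no information. Cheng and Liao (2015), henceforth CL, show that a penalized GMM estimator does both. Their Theorem 3.3 and Remark 3.7 establish consistent selection and oracle asymptotic normality, allowing for non-smooth moments and dependent data.

That result has three limits. First, the number of candidates must satisfy $k=o(n^{1/3})$, or $k=o(n^{1/2})$ in linear models. Second, the number of redundant moments must stay bounded (their Remark 3.8 and footnote 5). Third, each moment is compared only with the identifying set, so the selected moments may be redundant given one another. CL outline a remedy for the third problem and leave its proof open (their Remark 3.9 and footnote 7). One-at-a-time comparison can also discard moments that are useful in combination, in which case the CL oracle is inefficient.

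This paper removes the three limits with a different estimator. We assume a known identifying set, $\beta$-mixing data, a well-conditioned long-run covariance matrix, and regularity of the normalized linear combinations of the valid moments, including integrability of order $q\in[4,8]$. Selection is exact and estimation is efficient under two separation conditions. Violations must be large multiples of $(\log k/n)^{1/2}$, and nonzero information gains must be large multiples of $(m\log k/n)^{q/8}$, where $m$ is a block length. No incoherence condition, sparse inverse covariance matrix or separate sparsity assumption is used. The same conclusions hold for the target set and the oracle of CL.

For $q=8$ we prove matching lower bounds in the three classes of Table 1.1. The threshold for validity is the same in all three. The threshold for relevance is not, because relevance depends on a long-run covariance and on a Jacobian.

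**Table 1.1.** Optimal order of the smallest recoverable information gain ($q=8$, $k\to\infty$, $\log k=o(n)$; the classes are defined in Section 4).

| Data | Moment functions | Threshold |
|---|---|---|
| Independent | Lipschitz | $\log k/n$ |
| Geometrically mixing, $\log k\le n^{1-\gamma}$ | Lipschitz | $(\log k)(\log n)/n$ |
| Independent | Quantile, density of smoothness $\alpha\ge1$ | $(\log k/n)^{2\alpha/(2\alpha+1)}$ |

Selection by validity goes back to Andrews (1999), and shrinkage versions are developed by Liao (2013) and Caner et al. (2018). The closest result with $k>n$ is that of Chang et al. (2023). They prove that a local minimizer of a penalized empirical likelihood detects the invalid moments, and they allow a parameter of growing dimension. They assume independent data, twice differentiable moments, $\log k=o(n^{1/3})$ and few invalid moments, and their selection result concerns validity rather than relevance. Chang et al. (2025) study penalized empirical likelihood with dependent data.

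On relevance, Breusch et al. (1999) characterize redundancy and show that it depends on the conditioning set. Hall et al. (2007) select relevant moments from a fixed valid collection. With many moments, all assumed valid, Belloni et al. (2012), Luo (2015) and Belloni et al. (2018) estimate optimal instruments or moment combinations by sparse methods. In particular, the idea of selecting informative moments through a sparse optimal combination is found in Luo (2015). These papers aim at efficient estimation. We are not aware of earlier matching upper and lower bounds for exact recovery of the relevant set.

Our methods draw on sparse regression, where optimal signal strengths for support recovery are known (Wainwright, 2009; Zhang, 2013; Ndaoud and Tsybakov, 2020); see Chen et al. (2026) for sup-norm guarantees. We combine iterative hard thresholding (Blumensath and Davies, 2009), the recursive gradient estimator of Nguyen et al. (2017), and entrywise truncation (Fan et al., 2021). Thresholding has been paired with variance reduction by Li et al. (2016) and with robust gradients by Liu et al. (2019). We also use medians of means (Lugosi and Mendelson, 2019), numerical derivatives (Hong et al., 2015) and cross-fitting (Chernozhukov et al., 2018). Our contribution is the row-by-row analysis of this combination for GMM, together with the lower bounds.

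Section 2 defines the target sets and the procedure. Section 3 presents the asymptotic theory, Section 4 verifies its assumptions in three classes of models, and Section 5 gives the lower bounds. Section 6 concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For a matrix $X$, $X_\ell$ is its $\ell$th row, $X_F$ collects the rows in $F$, and $|X|_\infty=\max_\ell\|X_\ell\|$. For a covariance matrix, $\Omega_F$ is the principal submatrix. The $i$th unit vector is $\mathbf e_i$, and w.p.a.1 means with probability approaching one.

## 2. A recursive thresholding estimator

### 2.1. Categories of moment conditions

We observe $Z_1,\dots,Z_n$ from a strictly stationary process whose law may depend on $n$. The candidate moments are $g(Z,\theta)\in R^k$, with mean $M(\theta)=\mathbb E g(Z_t,\theta)$, where $\theta\in R^d$ and $d$ is fixed. A fixed set $S=\{1,\dots,k_0\}$ is known to be valid and identifies $\theta_o$. The valid set and the smallest violation are
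$$V=\{\ell:M_\ell(\theta_o)=0\},\qquad \delta_n=\min_{\ell\notin V}|M_\ell(\theta_o)|.$$
A minimum over an empty set is infinite. Define
$$\Gamma(\theta)=\frac{\partial M_V(\theta)}{\partial\theta'},\qquad \Phi_i(\theta)=\mathrm{Cov}\big(g_V(Z_0,\theta),g_V(Z_i,\theta)\big),\qquad \Omega(\theta)=\sum_{i\in\mathbb Z}\Phi_i(\theta),$$
and put $\Gamma=\Gamma(\theta_o)$ and $\Omega=\Omega(\theta_o)$. For $S\subset F\subset V$, optimal GMM based on $F$ has asymptotic variance $J_F^{-1}$, where $J_F=\Gamma_F'\Omega_F^{-1}\Gamma_F$. It combines the moments with the weights $\Lambda^F=\Omega_F^{-1}\Gamma_F$, which we pad with zero rows when convenient.

For $\ell\in V\setminus S$ there are two measures of information:
$$\mu_\ell=\|J_S^{-1}-J_{S\cup\{\ell\}}^{-1}\|_{op},\qquad \mu^*_\ell=\|J_{V\setminus\{\ell\}}^{-1}-J_V^{-1}\|_{op}.$$
The first is the measure of CL, whose target is $A=\{\ell:\mu_\ell>0\}$. The second defines the *jointly relevant* set $A^*=\{\ell:\mu_\ell^*>0\}$. Let $\mu_{\min}=\min_{\ell\in A}\mu_\ell$ and $\mu^*_{\min}=\min_{\ell\in A^*}\mu_\ell^*$. The following lemma restates the redundancy condition of Breusch et al. (1999).

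**Lemma 2.1.** *Suppose $\Omega$ is positive definite and $\Gamma_S$ has full column rank. Then $A^*$ indexes the nonzero rows of $\Lambda^V$ outside $S$. For $S\subset F\subset V$ we have $J_F\le J_V$, with equality if and only if $A^*\subset F$.*

Thus $A^*$ is the unique smallest addition to $S$ that achieves full efficiency.

**Remark 2.1.** The set $A$ need not contain $A^*$. Let $g=(X_1-\theta,X_2-\theta,X_3)'$ be valid with unit variances, and let $S=\{1\}$. Suppose the data are independent over time, $X_1$ is independent of $(X_2,X_3)$, and $\mathrm{Corr}(X_2,X_3)=\varrho$ with $0<|\varrho|<1$. Then $A=\{2\}$ and $A^*=\{2,3\}$. Moreover $J_{S\cup A}=2$, while $J_V=1+(1-\varrho^2)^{-1}$ can be arbitrarily large.

### 2.2. Heuristic arguments

This subsection is motivation only. By Lemma 2.1, we need the nonzero rows of the solution to $\Omega\lambda=\Gamma$. A Euclidean error bound is too coarse for this, since it exceeds the error in one row by a factor of order $|A^*|^{1/2}$. Inverting a sample covariance matrix is also problematic, since its second-order bias can dominate a single row when $A^*$ is large.

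We therefore solve the equation by thresholded gradient steps and use fresh data at each step. Estimating $\Gamma-\Omega\lambda$ anew each time would divide the sample among a diverging number of steps. Instead we estimate only its change, whose noise is proportional to the length of the last step. The steps shrink geometrically, so the accumulated noise has the same order as the noise of the first step.

### 2.3. The procedure

Choose a block length $m=m_n\ge1$ and a number $L=L_n$ such that
$$L\ge\log k,\qquad L\to\infty,\qquad \varepsilon\equiv(mL/n)^{1/2}\to0. \tag{2.1}$$
The leading choice is $L=\log k$. With $q$ and $C$ as in Section 3 and tuning constants $K_0,K_1,K_2$, set
$$r=\varepsilon^{q/8},\qquad \tau=K_1r,\qquad T=\lceil K_2\log(1/\varepsilon)\rceil,\qquad N=\lfloor n/(120m)\rfloor .$$
Let $\psi$ clip each entry of its argument to $[-1/\varepsilon,1/\varepsilon]$. Let $\nabla g(Z,\theta)$ be a difference quotient with $i$th column $h^{-1}\sum_{\kappa=0}^{\bar\kappa}c_\kappa\, g(Z,\theta+\kappa h\mathbf e_i)$. The coefficients are fixed, and $\varepsilon\le h\to0$. The default is the forward difference, with $(c_0,c_1)=(-1,1)$ and $h=\varepsilon$.

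Split the dates into two consecutive halves. In each half, place a pilot segment of $\lfloor n/5\rfloor$ dates and $6N$ blocks of $3m$ dates. Leave at least $m$ unused dates between any two of these pieces and at both ends of the half. This takes at most $2n/5+2m$ dates. Run the following steps on each half.

*Step 1 (validity).* Compute an estimator $\tilde\theta$ from $g_S$ on the pilot segment. From the first $N$ blocks form $\lceil16L\rceil$ groups of $\lfloor N/\lceil16L\rceil\rfloor$ blocks. Let $\tilde M_\ell$ be the median of the group averages of $g_\ell(Z_t,\tilde\theta)$. Set
$$\hat V=S\cup\{\ell:|\tilde M_\ell|\le K_0(L/n)^{1/2}\}.$$

*Step 2 (marginal relevance).* For each remaining block, let "mid" denote its middle $m$ dates, and form on the rows $\hat V$
$$G=\frac1m\sum_{t\in\rm mid}\nabla g(Z_t,\tilde\theta),\qquad H=\frac1{\sqrt m}\sum_{t\in \rm mid}g(Z_t,\tilde\theta),\qquad \tilde H=\frac1{\sqrt m}\sum_{t\in\rm block}g(Z_t,\tilde\theta).$$
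Let $\tilde\Gamma$ and $\tilde\Omega$ be the averages of $\psi(G)$ and $\psi(H\tilde H_S')$ over the second $N$ blocks. With $\tilde\Omega_S$ the top $k_0$ rows of $\tilde\Omega$, set
$$\tilde R=\tilde\Gamma-\tilde\Omega\tilde\Omega_S^{-1}\tilde\Gamma_S,\qquad \hat A=\{\ell\in\hat V\setminus S:\|\tilde R_\ell\|>\tau\}.$$

*Step 3 (recursion).* The inputs are a working set $W$ and a protected set $P\subset W$. Restrict $G,H,\tilde H$ to $W$. From the last $4N$ blocks form disjoint batches $j=0,\dots,T$ of $\lceil N/w_j\rceil$ blocks, where $w_j=\min\{(j+1)^2,T\}$. These fit for large $n$, because $\sum_j1/w_j\le\pi^2/6+2$ and $T=o(N)$. Write $\mathrm{av}_j$ for the average over batch $j$. Let $\mathcal T$ set to zero every row outside $P$ whose norm is at most $\tau$. Starting from $\lambda_0=0$ and $Y_0=\mathrm{av}_0\,\psi(G)$, compute
$$\lambda_j=\mathcal T(\lambda_{j-1}+Y_{j-1}/C),\qquad \Delta_j=\lambda_j-\lambda_{j-1}\qquad(1\le j\le T+1),$$
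$$Y_j=Y_{j-1}-\|\Delta_j\|\,\mathrm{av}_j\,\psi(H\tilde H'D_j)\qquad(1\le j\le T). \tag{2.2}$$
Here $D_j=\Delta_j/\|\Delta_j\|$, and $D_j=0$ if $\Delta_j=0$. The output is $\hat\lambda=\lambda_{T+1}$.

*Step 4 (estimation).* Let $\bar g$ and $\nabla\bar g$ be the averages of $g_W$ and $\nabla g_W$ over all dates of the *other* half. Compute
$$\hat J=\hat\lambda'\nabla\bar g(\tilde\theta),\qquad \check\theta=\tilde\theta-\hat J^{-1}\hat\lambda'\bar g(\tilde\theta).$$

The final estimator averages the two values of $\check\theta$, with weights proportional to the numbers of dates used in Step 4. Inverses of singular matrices may be defined arbitrarily.

The *joint* version takes $(W,P)=(\hat V,S)$. Its estimator is $\hat\theta^*$, and $\hat A^*$ is the set of nonzero rows of $\hat\lambda$ outside $S$. The *marginal* version takes $W=P=S\cup\hat A$, and its estimator is $\hat\theta$. The selected sets and $\hat J$ may be taken from either half. Apart from the pilot estimator, the procedure takes $O(nk)$ operations and forms no $k\times k$ matrix.

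## 3. Asymptotic theory

Condition (2.1) is maintained throughout. Fix $C\ge2$ and $q\in[4,8]$, and suppose that the ball $\mathcal N$ of radius $1/C$ around $\theta_o$ lies in the parameter space.

### 3.1. Detection of invalid moments

Let $b(i)$ be the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t>i}$ and the product of their laws. This is a $\beta$-mixing coefficient.

**Assumption 3.1.** (i) $(n/m)\,b(m)\to0$;

(ii) $\tilde\theta-\theta_o=O_p(n^{-1/2})$;

(iii) for all $\ell\le k$, $\theta\in\mathcal N$ and $s\ge1$, we have $|M_\ell(\theta)-M_\ell(\theta_o)|\le C\|\theta-\theta_o\|$ and $\mathrm{Var}\big(\sum_{t=1}^sg_\ell(Z_t,\theta)\big)\le Cs$.

Part (ii) is the usual rate for GMM with a fixed identifying set. Part (iii) is the only regularity required of the invalid moment functions.

**Lemma 3.1.** *Suppose Assumption 3.1 holds and $K_0$ is large enough given $C$. If $\delta_n>2K_0(L/n)^{1/2}$, then $\Pr(\hat V=V)\to1$.*

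### 3.2. Exact recovery of the nonzero weights

**Assumption 3.2.** For all $\theta\in\mathcal N$, unit vectors $u$ and integers $s\ge1$:

(i) $C^{-1}I\le\Omega\le CI$, $\ \Gamma_S'\Gamma_S\ge C^{-1}I$ and $\|\Gamma\|\le C$;

(ii) $M_V$ is differentiable on $\mathcal N$, and $\|\Gamma(\theta)-\Gamma\|+\|\Omega(\theta)-\Omega\|_{op}\le C\|\theta-\theta_o\|$;

(iii) $\sum_i\|\Phi_i(\theta)\|_{op}\le C$ and $\sum_{|i|>m}\|\Phi_i(\theta)\|_{op}\le C\varepsilon$;

(iv) $\big\|\sum_{t=1}^su'[g_V(Z_t,\theta)-M_V(\theta)]\big\|_q\le C\sqrt s$;

(v) $\mathrm{Var}\big(\sum_{t=1}^su'[g_V(Z_t,\theta)-g_V(Z_t,\theta_o)]\big)\le s\,\varpi(\|\theta-\theta_o\|)$, where $\varpi$ is a fixed function that is continuous and zero at the origin;

(vi) if $\|\theta-\theta_o\|\le1/(2C)$, then $\|\mathbb E\nabla g_V(Z_t,\theta)-\Gamma(\theta)\|\le C\varepsilon$ and $\big\|m^{-1}\sum_{t=1}^mu'\nabla g_V(Z_t,\theta)\mathbf e_i\big\|_{q/2}\le C$ for $i\le d$.

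Part (i) corresponds to Assumptions 3.2(iii) and 3.6(ii) of CL, restricted to the valid moments. Serial dependence constrains $m$ through part (iii) and Assumption 3.1(i). Non-smoothness constrains $m$ through part (vi), since a block must be long enough to stabilize a difference quotient. The sample moments need not be continuous.

Let $R=\Gamma-\Omega\Lambda^S$.

**Lemma 3.2.** *Under Assumption 3.2(i), $\mu_\ell^*$ is bounded above and below by constant multiples of $\|\Lambda^V_\ell\|^2$, and $\mu_\ell$ by constant multiples of $\|R_\ell\|^2$. Moreover $\sum_\ell(\mu_\ell+\mu^*_\ell)$ is bounded. The constants depend only on $C$ and $d$.*

A lower bound on $\mu^*_{\min}$ therefore limits the size of $A^*$. This is why no separate sparsity condition appears in Theorem 3.2 below.

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold. Run Step 3 with nonrandom sets $S\subset P\subset W\subset V$, and let $U=P\cup\{\ell:\Lambda^W_\ell\ne0\}$. There is a constant $K_2$, and for each sufficiently large $K_1$ there is a constant $K_3\ge1$, with the following property. If*
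$$|U|\le(K_3r)^{-2}\qquad\text{and}\qquad\min_{\ell\in U\setminus P}\|\Lambda_\ell^W\|\ge K_3r,$$
*then $P\cup\{\ell:\hat\lambda_\ell\ne0\}=U$ w.p.a.1, and $\|\hat\lambda-\Lambda^W\|=o_p(1)$. The requirements on the constants depend only on $(C,d,k_0,q)$.*

### 3.3. Consistent selection and asymptotic normality

The next theorem is our main result.

**Theorem 3.2.** *Suppose (2.1) and Assumptions 3.1 and 3.2 hold. There are constants $K_0,K_1,K_2,K$, depending only on $(C,d,k_0,q)$, such that the following hold whenever $\delta_n\ge K(L/n)^{1/2}$.*

(a) *If $\mu^*_{\min}\ge K(mL/n)^{q/8}$, then*
$$\Pr(\hat A^*=A^*)\to1\qquad\text{and}\qquad\sqrt n\,J_V^{1/2}(\hat\theta^*-\theta_o)\to_dN(0,I_d).$$

(b) *If $\mu_{\min}\ge K(mL/n)^{q/8}$, then*
$$\Pr(\hat A=A)\to1\qquad\text{and}\qquad\sqrt n\,J_{S\cup A}^{1/2}(\hat\theta-\theta_o)\to_dN(0,I_d).$$

*In each case $\hat J$ differs from the corresponding information matrix by $o_p(1)$.*

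**Remark 3.1.** Part (b) is the conclusion of CL for selection and for $\theta$. The growth condition on $k$ becomes $\log k=o(n/m)$, and almost all candidates may be redundant or invalid. CL require $\delta_n\gg(k/n)^{1/2}$, and the condition (C.10) for their recommended tuning implies $\mu_{\min}\gg n^{-1/4}$. With $m=1$ and $L=\log k$, our threshold for $\mu_{\min}$ has order $(\log k/n)^{1/2}$ when $q=4$ and $\log k/n$ when $q=8$.

**Remark 3.2.** Part (a) attains the variance of an oracle that uses every valid moment. For $q=8$, it allows $|A^*|$ to be of order $n/(mL)$. Running Step 3 with $(W,P)=(S\cup\hat A,S)$ instead recovers the non-redundant subset of $A$ sought in Remark 3.9 of CL. This follows from the same proof if the conditions of part (b) hold and the nonzero gains $\mu^*_\ell$, computed with $S\cup A$ in place of $V$, satisfy the bound in part (a).

**Remark 3.3.** Our assumptions do not nest those of CL. We impose mixing, and we impose smoothness and integrability on all unit linear combinations of the valid moments. CL use high-level conditions and row-by-row smoothness. They also derive the limit law of the estimated violations, which we do not study.

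## 4. Examples

Let $C_0$ be a constant. In the conditions below, $\theta_1$ and $\theta_2$ range over the ball of radius $1/C_0$ around $\theta_o$, and $u$ ranges over unit vectors.

**Condition 4.1** (Lipschitz moments). The data are independent and $\Gamma(\cdot)$ is $C_0$-Lipschitz. Every $f$ of the form $g_\ell$ or $u'g_V$ satisfies
$$\|f(Z,\theta_1)\|_q\le C_0,\qquad\|f(Z,\theta_1)-f(Z,\theta_2)\|_{q/2}\le C_0\|\theta_1-\theta_2\|.$$

**Condition 4.2** (Geometric mixing). We have $b(i)\le C_0e^{-i/C_0}$. Apart from independence, Condition 4.1 holds with $q+1$ in place of $q$.

**Condition 4.3** (Quantile moments). The data $Z=(y,x,z)$ are independent, and $g_\ell=z_\ell(1\{y\le x'\theta\}-\pi)$ with $\pi\in(0,1)$. The quantities $\|x\|$, $\|z_\ell\|_q$ and $\|u'z_V\|_q$ are at most $C_0$. On $|y-x'\theta_o|\le1/2$, the density of $y$ given $(x,z)$ has Hölder norm of order $\alpha\ge1$ at most $C_0$.

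The first two conditions cover the linear IV model $g=z(y-x'\theta)$, where $\Gamma(\cdot)$ is constant. The third covers IV quantile regression.

**Lemma 4.1.** *Suppose Assumptions 3.1(ii) and 3.2(i) hold with constant $C_0$, and (2.1) holds for the stated $m$. Then Assumptions 3.1 and 3.2 hold, for a constant $C$ not depending on $n$, in each of these cases:*

(a) *Condition 4.1, with $m=1$ and the default quotient;*

(b) *Condition 4.2, with $m=\lceil5C_0\log n\rceil$ and the default quotient;*

(c) *Condition 4.3, with $m=\lceil(n/L)^{1/(2\alpha+1)}\rceil$, $h=\varepsilon^{1/\alpha}$, $\bar\kappa=\lceil\alpha\rceil$, and coefficients solving $\sum_\kappa c_\kappa\kappa^i=1\{i=1\}$ for $i=0,\dots,\bar\kappa$.*

Inserting these block lengths in Theorem 3.2 with $q=8$ shows that the thresholds in Table 1.1 are sufficient.

## 5. Sharpness of the separation conditions

**Theorem 5.1.** *Let $k\to\infty$, $L=\log k=o(n)$ and $q=8$. In each case below there are $k-1$ laws with common moment functions that satisfy Assumptions 3.1(ii) and 3.2(i) and have $A=A^*$. Their constants do not depend on $n$. For every selection rule $\check A$, the largest value of $\Pr(\check A\ne A)$ over these laws is at least $3/4-o(1)$.*

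(a) *Condition 4.1 holds, $\mu_{\min}=\mu^*_{\min}=1/2$ and $\delta_n^2=L/(2n)$.*

(b) *For any given $m$ with $mL=o(n)$, Assumptions 3.1 and 3.2 hold, all moments are valid, and $\mu_{\min}=\mu^*_{\min}\ge mL/(4n)$. If $m=1$, Condition 4.1 holds. If $L\le n^{1-\gamma}$ for a fixed $\gamma\in(0,1)$ and $m=\lfloor(\gamma/4)\log n\rfloor$, Condition 4.2 holds.*

(c) *Condition 4.3 holds, all moments are valid, and $\mu_{\min}=\mu^*_{\min}\ge\frac18(L/n)^{2\alpha/(2\alpha+1)}$.*

**Remark 5.1.** By parts (a) and (b), neither separation condition of Theorem 3.2 with $q=8$ can be weakened in order, for any block length. Parts (b) and (c) complete Table 1.1. In the last two rows of the table, the higher threshold is thus a feature of the selection problem and not a cost of blocking or of numerical differentiation.

## 6. Conclusion

Under mixing, regularity and separation conditions, the valid and relevant moments can be recovered exactly from exponentially many candidates, whether relevance is judged marginally or jointly. The joint version also attains the efficiency of the full valid set. With eighth-order integrability, the required separation has the optimal order.

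Several questions remain. We have not shown that the threshold is optimal for $q<8$ or within polynomially mixing classes. The tuning constants depend on $C$ and are not optimized, and we offer no finite-sample evidence. Finally, the normal approximation relies on separation, so the warnings of Leeb and Pötscher (2005) apply when some moments are only slightly invalid.

## Appendix A. Proofs of results in Sections 2 and 3

In this appendix, $a\lesssim a'$ means that, for large $n$, $a$ is at most $a'$ times a constant depending only on $(C,d,k_0,q)$. The constants $C_1,C_2,\dots$ have the same dependence. Put $p=q/2\in[2,4]$. We use repeatedly that $L/N\asymp\varepsilon^2$ and $\varepsilon\le r=\varepsilon^{p/4}$.

**Proof of Lemmas 2.1 and 3.2.** Since $(\Lambda^F)'\Omega\Lambda^V=(\Lambda^F)'\Omega\Lambda^F=J_F$, we have
$$J_V-J_F=(\Lambda^V-\Lambda^F)'\Omega(\Lambda^V-\Lambda^F)\ge0.$$
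Equality holds if and only if $\Lambda^V=\Lambda^F$, which holds if and only if $\Lambda^V$ vanishes outside $F$. The partitioned inverse formula gives
$$J_V-J_{V\setminus\{\ell\}}=\frac{(\Lambda^V_\ell)'\Lambda^V_\ell}{(\Omega^{-1})_{\ell\ell}},\qquad J_{S\cup\{\ell\}}-J_S=\frac{R_\ell'R_\ell}{\Omega_{\ell\ell}-\Omega_{\ell S}\Omega_S^{-1}\Omega_{S\ell}}.$$
The first identity completes the proof of Lemma 2.1.

Under Assumption 3.2(i), both denominators lie in $[1/C,C]$, and $C^{-2}I\le J_F\le C^3I$ for all $S\subset F\subset V$. The two equivalences in Lemma 3.2 now follow from $J_F^{-1}-J_{F'}^{-1}=J_F^{-1}(J_{F'}-J_F)J_{F'}^{-1}$. The sum is bounded because $\|\Lambda^V\|+\|R\|\lesssim1$. ∎

**Reduction to independent pieces.** If $\nu$ segments of dates are separated by at least $m$ dates, their joint law is within total variation distance $(\nu-1)b(m)$ of the product of their laws. This follows by induction from the definition of $b$; see Yu (1994).

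Apply this to the pilot segment and the $6N$ blocks of one half, together with the whole of the other half. The distance is at most $(6N+1)b(m)\to0$. Hence any convergence in probability concerning one run of Steps 1–4 may be proved with these pieces independent, and we do so.

The event $\|\tilde\theta-\theta_o\|\le(L/n)^{1/2}$ holds w.p.a.1. Until the proof of Theorem 3.2, we condition on a value of $\tilde\theta$ in this event. The blocks are then i.i.d., and all bounds below are uniform in that value.

**Proof of Lemma 3.1.** A group average has mean $M_\ell(\tilde\theta)$ and variance at most some $\sigma^2\lesssim L/(mN)\lesssim L/n$. By Chebyshev's inequality, it deviates from its mean by more than $2\sigma$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\lceil16L\rceil/8}\le e^{-2L}$. Also $|M_\ell(\tilde\theta)-M_\ell(\theta_o)|\le C(L/n)^{1/2}$. A union bound over $k\le e^L$ moments gives $\max_\ell|\tilde M_\ell-M_\ell(\theta_o)|\le K_0(L/n)^{1/2}$ w.p.a.1 for large $K_0$. The lemma follows. ∎

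**Lemma A.1.** *Under Assumption 3.2, the block variables on the rows $V$ satisfy, for unit vectors $u,v$ and $i\le d$,*
$$\|\mathbb EG-\Gamma\|+\|\mathbb EH\tilde H'-\Omega\|_{op}\lesssim\varepsilon,\qquad\|u'G\mathbf e_i\|_p+\|u'H\tilde H'v\|_p\lesssim1.$$

**Proof.** The claims on $G$ follow from Assumption 3.2(ii) and (vi). Parts (i) and (ii) give $m\|M_V(\tilde\theta)\|^2\lesssim\varepsilon^2$. We have
$$\mathbb EH\tilde H'=\frac1m\sum_{t\in\rm mid}\ \sum_{t'\in\rm block}\Phi_{t'-t}(\tilde\theta)+3mM_V(\tilde\theta)M_V(\tilde\theta)'.$$
For each $t$, the inner sum contains every lag in $[-m,m]$. Parts (iii) and (ii) therefore give the bound on the mean. Part (iv) gives $\|u'H\|_q+\|v'\tilde H\|_q\lesssim1$, and the Cauchy–Schwarz inequality completes the proof. ∎

The next lemma shows that entrywise clipping controls the coordinates of an average and also certain linear combinations of them. These combinations need not be known to the researcher.

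**Lemma A.2.** *Let $X$ be a random vector of dimension at most $k$ with $\|u'X\|_p\lesssim1$ for unit vectors $u$. Let $\mathrm{av}$ denote an average over $\nu\ge N/w$ independent copies, where $w\ge1$, and put $\zeta=\mathrm{av}\,\psi(X)-\mathbb EX$. Let $U$ be a nonrandom set with $|U|\le r^{-2}$. Let $B$ be a nonrandom matrix with $|U|$ columns, at most $k$ rows and $\|B\|_{op}\lesssim1$. Then*

(a) $\mathbb E\|\zeta_U\|\lesssim(w|U|/N)^{1/2}+r$;

(b) $|\zeta|_\infty+|B\zeta_U|_\infty\le C_1wr+\eta$, *where $\eta\ge0$ and $\mathbb E\eta\lesssim wr/\sqrt L$.*

**Proof.** Put $\psi^c(x)=x-\psi(x)$ and $\mathbb G=\mathrm{av}-\mathbb E$. Since $|\psi^c(x)|\le|x|1\{|x|>1/\varepsilon\}$, any scalar random variable $y$ satisfies
$$\mathbb E|\psi^c(y)|\le\varepsilon^{p-1}\mathbb E|y|^p,\qquad\mathbb E\psi^c(y)^2\le\varepsilon^{p-2}\mathbb E|y|^p. \tag{A.1}$$
Because $p\ge2$, it follows that
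$$|\mathbb E\psi^c(X)|_\infty\lesssim r,\qquad\|\mathbb E\psi^c(X_U)\|\lesssim r^{-1}\varepsilon^{p-1}\le r. \tag{A.2}$$
Now $\zeta=\mathbb G\psi(X)-\mathbb E\psi^c(X)$, and each coordinate of $\mathbb G\psi(X)$ has variance $\lesssim w/N$. This proves (a).

For (b), put $\bar X=BX_U$. Linearity of $\mathbb G$ gives
$$B\zeta_U=\mathbb G\psi(\bar X)+\mathbb G\psi^c(\bar X)-B\,\mathbb G\psi^c(X_U)-B\,\mathbb E\psi^c(X_U). \tag{A.3}$$
The last term is covered by (A.2). The rows of $B$ have bounded norms, so $\sum_\ell\mathbb E|\bar X_\ell|^p\lesssim\sum_\ell\|B_\ell\|^2\lesssim|U|$. By (A.1), the expected Euclidean norms of the second and third terms are
$$\lesssim\big(w|U|\varepsilon^{p-2}/N\big)^{1/2}\lesssim\big(wr^{-2}\varepsilon^p/L\big)^{1/2}\le wr/\sqrt L .$$

It remains to bound $\Upsilon=\max\{|\mathbb G\psi(X)|_\infty,|\mathbb G\psi(\bar X)|_\infty\}$. This is a maximum of at most $2k$ centered averages, whose summands have variance $\lesssim1$ and are bounded by $2/\varepsilon$. For $x\ge1$ we have $(xL/\nu)^{1/2}+xL/(\varepsilon\nu)\lesssim xw\varepsilon$. Bernstein's inequality and a union bound give
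$$\Pr(\Upsilon>C_2xw\varepsilon)\le4ke^{-xL}\le4e^{-(x-1)L}\qquad(x\ge1).$$
Integrating over $x$ yields $\mathbb E(\Upsilon-C_2w\varepsilon)_+\lesssim w\varepsilon/L$. Collecting these bounds proves (b). ∎

**Proof of Theorem 3.1.** In this proof, $\Omega,\Gamma,\Lambda$ stand for $\Omega_W,\Gamma_W,\Lambda^W$. Set
$$c=\frac1{2C^2},\qquad\rho_1=\frac{1-C^{-2}}{1-c}<1,\qquad\rho=\frac{1+\rho_1}2,\qquad K_2=\frac2{\log(1/\rho)}.$$
Then $\rho^T\le\varepsilon^2$. We require $K_3\ge(c+1/c)K_1$, and impose further requirements below.

*Step 1: the noise.* Define $\zeta_0=Y_0-\Gamma$ and, for $j\ge1$, $\zeta_j=\Omega D_j-\mathrm{av}_j\,\psi(H\tilde H'D_j)$. By (2.2),
$$Y_j=\Omega(\Lambda-\lambda_j)+\xi_j,\qquad\xi_j=\zeta_0+\sum_{i=1}^j\|\Delta_i\|\zeta_i. \tag{A.4}$$
For a $|W|\times d$ matrix $X$, let $\mathcal OX$ equal $\Omega_U^{-1}X_U$ on the rows $U$ and zero elsewhere. Let $\mathcal RX=X-\Omega\,\mathcal OX$, which vanishes on $U$. Put
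$$v_j=\|\mathcal O\zeta_j\|,\qquad Q_j=|\mathcal O\zeta_j|_\infty+|\mathcal R\zeta_j|_\infty .$$

Let $\mathbb E_{j-1}$ denote expectation given the batches before $j$. Given these batches, $D_j$ is fixed with $\|D_j\|\le1$. Apply Lemma A.2 to each column of $G$ (for $j=0$) or of $H\tilde H'D_j$ (for $j\ge1$), with $B=\Omega_U^{-1}$ and with $B=\Omega_{WU}\Omega_U^{-1}$. Lemma A.1 supplies the moment bounds. It also shows that centering at $\Gamma$ or $\Omega D_j$ instead of the mean adds a matrix of norm $\lesssim\varepsilon$. We obtain
$$\mathbb E_{j-1}v_j\le\gamma_j\equiv C_3\big[(w_j|U|/N)^{1/2}+r\big], \tag{A.5}$$
$$Q_j\le C_3w_jr+\eta_j,\qquad\eta_j\ge0,\qquad\mathbb E_{j-1}\eta_j\le C_3w_jr/\sqrt L. \tag{A.6}$$
The constant $C_3$ does not depend on $K_1$ or $K_3$. Since $|U|/N\lesssim1/L$,
$$\gamma_j\lesssim(j+1)(L^{-1/2}+r). \tag{A.7}$$

We also need a bound that is uniform in $j$. If $\log(1/\varepsilon)\le L$, then $T\lesssim L$, and $|U|\le(K_3\varepsilon)^{-2}$ gives $T|U|/N\lesssim K_3^{-2}$. Otherwise $|U|\le k\le e^L<1/\varepsilon$, and $T|U|/N\lesssim\varepsilon\log(1/\varepsilon)\to0$. As $w_j\le T$, for large $K_3$ and all large $n$ we have
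$$\rho_1+2\gamma_j\le\rho\qquad(0\le j\le T). \tag{A.8}$$

*Step 2: one contraction.* Define the moving target $\lambda_j^\circ=\Lambda+\mathcal O\xi_j$, which vanishes outside $U$, and the error $E_j=\lambda_j-\lambda_j^\circ$. By (A.4), $Y_j=-\Omega E_j+\mathcal R\xi_j$. Hence $\lambda_{j+1}=\mathcal TX$, where
$$X=\lambda_j^\circ+F+\mathcal R\xi_j/C,\qquad F=(I-\Omega/C)E_j,\qquad\|F\|\le(1-C^{-2})\|E_j\|.$$
Suppose that
$$|\mathcal O\xi_j|_\infty+|\mathcal R\xi_j|_\infty\le c\tau. \tag{A.9}$$
Then every row of $\lambda_j^\circ$ in $U\setminus P$ has norm at least $K_3r-c\tau\ge\tau/c$. We claim that row $\ell$ of $\lambda_{j+1}-\lambda_j^\circ$ has norm at most $\|F_\ell\|/(1-c)$. There are four cases.

- If $\ell\in U$ is kept, the row equals $F_\ell$.
- If $\ell\in U$ is set to zero, then $\ell\notin P$ and $\|\lambda^\circ_{j,\ell}+F_\ell\|\le\tau\le c\|\lambda^\circ_{j,\ell}\|$. Hence $(1-c)\|\lambda^\circ_{j,\ell}\|\le\|F_\ell\|$.
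- If $\ell\notin U$ is set to zero, the row is zero.
- If $\ell\notin U$ is kept, the row equals $X_\ell$, and $\|X_\ell-F_\ell\|\le c\tau\le c\|X_\ell\|$. Hence $(1-c)\|X_\ell\|\le\|F_\ell\|$.

Summing squares over rows shows that (A.9) implies
$$\|\lambda_{j+1}-\lambda_j^\circ\|\le\rho_1\|E_j\|,\qquad\|\Delta_{j+1}\|\le2\|E_j\|. \tag{A.10}$$
For $j<T$ we have $\lambda^\circ_{j+1}-\lambda^\circ_j=\|\Delta_{j+1}\|\mathcal O\zeta_{j+1}$. So (A.9) also implies
$$\|E_{j+1}\|\le(\rho_1+2v_{j+1})\|E_j\|. \tag{A.11}$$

*Step 3: all iterations.* Define
$$\bar E_0=\|\Lambda\|+v_0,\qquad\bar E_j=(\rho_1+2v_j)\bar E_{j-1},\qquad\Xi=Q_0+2\sum_{j=1}^T\bar E_{j-1}Q_j .$$
On the event $\Xi\le c\tau$, both (A.9) and $\|E_j\|\le\bar E_j$ hold for every $j\le T$. This is clear for $j=0$. If it holds up to $j<T$, then (A.10) gives $\|\Delta_i\|\le2\bar E_{i-1}$ for $i\le j+1$. By (A.4), the left side of (A.9) at $j+1$ is then at most $\Xi$, and (A.11) gives $\|E_{j+1}\|\le\bar E_{j+1}$.

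We now show that this event holds w.p.a.1. By (A.5), (A.8) and iterated expectations,
$$\mathbb E\bar E_j\le(\|\Lambda\|+\gamma_0)\prod_{i=1}^j(\rho_1+2\gamma_i)\lesssim\rho^j. \tag{A.12}$$
The variable $\bar E_j-\rho_1^j\|\Lambda\|$ is nonnegative. Its mean is $\lesssim\rho^j$, and by (A.7) and (A.12) it tends to zero for each fixed $j$. Dominated convergence over $j$ gives
$$\sum_{j=1}^Tw_j\bar E_{j-1}\le\|\Lambda\|\sum_{j\ge1}(j+1)^2\rho_1^{j-1}+o_p(1).$$
By (A.6) and (A.12), $\eta_0+2\sum_j\bar E_{j-1}\eta_j$ has mean $\lesssim r/\sqrt L$, so it is $o_p(r)$. Therefore $\Xi\le C_4r$ w.p.a.1, where $C_4$ does not depend on $K_1$ or $K_3$. Any $K_1\ge C_4/c$ suffices.

*Step 4: conclusion.* By (A.12), $\bar E_T=O_p(\varepsilon^2)=o_p(\tau)$. Then (A.10) gives $\|\hat\lambda-\lambda_T^\circ\|<\tau$ w.p.a.1. A nonzero row of $\hat\lambda$ outside $U$ would have norm above $\tau$. A zero row in $U\setminus P$ would differ from the corresponding row of $\lambda_T^\circ$ by at least $\tau/c$. Both are excluded, which proves the first claim.

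Finally, w.p.a.1, $\|\lambda_T^\circ-\Lambda\|\le v_0+2\sum_j\bar E_{j-1}v_j$. By (A.5), (A.7) and (A.12), the right side has mean $\lesssim L^{-1/2}+r\to0$. Since $\tau\to0$, the second claim follows. ∎

**Proof of Theorem 3.2.** *Selection.* Take $K>2K_0$, so that $\hat V=V$ w.p.a.1 by Lemma 3.1. On this event, the later steps coincide with those run on the nonrandom set $V$. Note that $(mL/n)^{q/8}=r^2$.

In case (a), Lemma 3.2 gives $\min_{\ell\in A^*}\|\Lambda^V_\ell\|\gtrsim\sqrt K\,r$ and $|A^*|\lesssim1/(Kr^2)$. For large $K$, Theorem 3.1 therefore applies with $(W,P)=(V,S)$. Hence $\hat A^*=A^*$ w.p.a.1.

In case (b), apply Lemmas A.1 and A.2(b) with $w=1$ to the columns of $G$ and $H\tilde H_S'$. All entries of $\tilde\Gamma-\Gamma$ and $\tilde\Omega-\Omega_{VS}$ are $\lesssim r$ w.p.a.1. The rows of $\Gamma$ and $\Omega_{VS}$ are bounded, $\|\Omega_S^{-1}\|_{op}\le C$, and $k_0$ is fixed. Thus $|\tilde R-R|_\infty\le C_5r$ w.p.a.1. Take $K_1\ge C_5$. By Lemma 3.2, for large $K$ we have $\|R_\ell\|>2\tau$ on $A$, while $R_\ell=0$ off $A$. So $\hat A=A$ w.p.a.1. Since $|A|\lesssim1/(Kr^2)$, Theorem 3.1 applies with $W=P=S\cup A$.

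*Linearization.* Let $W=V$ in case (a) and $W=S\cup A$ in case (b), and write $\Lambda=\Lambda^W$ and $J=J_W$. We have shown that the working set equals $W$ w.p.a.1 and that $\|\hat\lambda-\Lambda\|=o_p(1)$. By the reduction above, $(\tilde\theta,\hat\lambda)$ is independent of the half that defines $\bar g$. Decompose
$$\hat\lambda'\bar g(\tilde\theta)=\Lambda'\bar g(\theta_o)+(\hat\lambda-\Lambda)'\bar g(\theta_o)+\hat\lambda'\big[\bar g(\tilde\theta)-\bar g(\theta_o)-M_W(\tilde\theta)\big]+\hat\lambda'M_W(\tilde\theta).$$
Given $(\tilde\theta,\hat\lambda)$, the second and third terms have mean zero. By Assumption 3.2(iv) and (v), their conditional second moments are $\lesssim\|\hat\lambda-\Lambda\|^2/n$ and $\lesssim\|\hat\lambda\|^2\varpi(\|\tilde\theta-\theta_o\|)/n$. Both terms are therefore $o_p(n^{-1/2})$. By Assumptions 3.1(ii) and 3.2(ii), the last term equals $J(\tilde\theta-\theta_o)+o_p(n^{-1/2})$.

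Likewise, Assumption 3.2(ii), (iv) and (vi) give
$$\hat J=\hat\lambda'\Gamma_W+O_p\big(\varepsilon+n^{-1/2}h^{-1}\big)=J+o_p(1),$$
because $nh^2\ge L\to\infty$. Hence $\check\theta-\theta_o=-J^{-1}\Lambda'\bar g(\theta_o)+o_p(n^{-1/2})$. This expansion transfers to the original law for each half. Averaging the halves, the error of the final estimator is
$$-J^{-1}\Lambda'\,\frac1n\sum_{t=1}^ng_W(Z_t,\theta_o)+o_p(n^{-1/2}).$$

*Central limit theorem.* Fix a unit vector $u\in R^d$ and let $y_t=u'J^{-1/2}\Lambda'g_W(Z_t,\theta_o)$. This variable has mean zero and long-run variance one, and its coefficient vector is bounded. Cut the dates into alternating long segments of length $s=\lceil\sqrt{mn}\,\rceil$ and short segments of length $m$. There are $\nu=\lfloor n/(s+m)\rfloor\to\infty$ of each, and $\nu s/n\to1$.

Since $\nu b(m)\to0$, the short segments may be treated as independent. Their total then has variance $\lesssim\nu m=o(n)$. The sum over the leftover dates has variance $\lesssim s+m=o(n)$. The long segments may also be treated as independent. By Assumption 3.2(iii), each of their sums has variance $s\{1+O(m/s+\varepsilon)\}$, and by part (iv) it has fourth moment $\lesssim s^2$. Lyapunov's theorem gives $n^{-1/2}\sum_ty_t\to_dN(0,1)$. The Cramér–Wold device completes the proof. ∎

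## Appendix B. Proofs for the examples

**Proof of Lemma 4.1.** Constants in this proof depend on $(C_0,d,q,\alpha)$.

(a) Assumptions 3.1(i), 3.1(iii), 3.2(iii) and 3.2(v) are immediate from independence and the assumed bounds. Since $q/2\ge2$, the Cauchy–Schwarz inequality shows that $\Omega(\cdot)$ is Lipschitz, which gives 3.2(ii). Rosenthal's inequality gives 3.2(iv). The forward difference has bias $O(h)$ because $\Gamma(\cdot)$ is Lipschitz. Its $L^{q/2}$ norm is bounded by assumption, and Minkowski's inequality extends the bound to any average. This gives 3.2(vi).

(b) We have $nb(m)\le C_0n^{-4}$. Strong mixing coefficients are bounded by $\beta$-mixing coefficients. Hence the inequality of Davydov (1968) gives $|\mathrm{Cov}(X,X')|\lesssim b(i-1)^{1/5}\|X\|_{5/2}\|X'\|_{5/2}$ for functions of observations $i\ge1$ dates apart. Since $(q+1)/2\ge5/2$, it follows that
$$\|\Phi_i(\theta)\|_{op}\lesssim e^{-|i|/(5C_0)},\qquad\|\Phi_i(\theta)-\Phi_i(\theta_o)\|_{op}\lesssim\|\theta-\theta_o\|e^{-|i|/(5C_0)}.$$
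This gives 3.2(ii) and 3.2(iii), the tail sum being $O(1/n)$. The same inequality applied to $g_\ell$ and to the increments of $u'g_V$ gives 3.1(iii) and 3.2(v).

For centered variables with strong mixing coefficients $O(i^{-q(q+1)/2})$, Theorem 4.1 of Shao and Yu (1996) gives $\|\sum_{t=1}^sX_t\|_q\lesssim\sqrt s\,\max_t\|X_t\|_{q+1}$. The constant depends only on $q$ and the mixing bound. This gives 3.2(iv). Part (vi) follows as in (a).

(c) Let $F$ and $f$ be the conditional distribution function and density of $y$. Take $C\ge2C_0$, so that $|x'(\theta-\theta_o)|\le1/2$ on $\mathcal N$. Then
$$\Gamma(\theta)=\mathbb E[z_Vx'f(x'\theta|x,z)],$$
$$\Omega(\theta)=\mathbb E\big[z_Vz_V'\{\pi^2+(1-2\pi)F(x'\theta|x,z)\}\big]-M_V(\theta)M_V(\theta)'.$$
Multiplying by unit vectors shows that both are Lipschitz. This gives 3.2(ii), and 3.1(iii) follows similarly. Assumptions 3.1(i), 3.2(iii) and 3.2(iv) follow as in (a).

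The bounded density implies
$$\mathbb E|u'\{g_V(Z,\theta_1)-g_V(Z,\theta_2)\}|^i\lesssim\|\theta_1-\theta_2\|\qquad(i=1,\dots,4). \tag{B.1}$$
This gives 3.2(v). The quotient differentiates polynomials of degree $\lceil\alpha\rceil$ exactly. By the Hölder condition, the Taylor remainder of that degree for $u'M_V$ is $O(h^{\alpha+1})$. The bias is therefore $O(h^\alpha)=O(\varepsilon)$.

Since $\sum_\kappa c_\kappa=0$, the variable $h\,u'\nabla g_V\mathbf e_i$ is a fixed combination of increments over distances $O(h)$. Expanding the fourth power and using (B.1) and independence gives
$$\mathbb E\Big|\sum_{t=1}^mh\,u'\nabla g_V(Z_t,\theta)\mathbf e_i\Big|^4\lesssim\sum_{j=1}^4(mh)^j\lesssim(mh)^4.$$
The last step uses $h\ge(L/n)^{1/(2\alpha+1)}\ge1/m$. This proves 3.2(vi). ∎

## Appendix C. Proof of results in Section 5

**Proof of Theorem 5.1.** We use Fano's inequality in the following form (see Tsybakov, 2009, Chapter 2). Suppose the laws $\mathsf P_2,\dots,\mathsf P_k$ of the sample satisfy $\mathrm{KL}(\mathsf P_j\|\mathsf P_0)\le L/4$ for some law $\mathsf P_0$. Then any estimator of $j$ errs, under at least one of them, with probability at least
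$$1-\frac{L/4+\log2}{\log(k-1)}=\frac34-o(1).$$
In each construction $d=1$, $\theta_o=0$, $S=\{1\}$, and $A=A^*=\{j\}$ under $\mathsf P_j$. It therefore suffices to check the stated properties and the divergence bound. The pilot estimator is a sample mean in (a) and (b), and a sample median in (c).

(a) Let $Z_t$ be i.i.d. normal with identity covariance, and let $g_\ell=Z_{\ell,t}-\theta$. Under $\mathsf P_0$, the first coordinate has mean zero and the others have mean $\delta_n$. Under $\mathsf P_j$, coordinate $j$ also has mean zero. Then $V=\{1,j\}$, $J_S=1$ and $J_V=2$. The divergence is $n\delta_n^2/2=L/4$.

(b) Let $\omega_{\ell,t}$ be i.i.d. standard normal, and let $a=(mL/(2n))^{1/2}\to0$. Under $\mathsf P_0$, $Z_t=\omega_t$. Under $\mathsf P_j$, only coordinate $j$ changes:
$$Z_{j,t}=\omega_{j,t}+\frac am\sum_{i=0}^{m-1}\omega_{1,t-i}.$$
Take $g_1=Z_{1,t}-\theta$ and $g_\ell=Z_{\ell,t}$ for $\ell\ge2$. All moments are valid, and $\Gamma=-\mathbf e_1$. The matrix $\Omega$ is the identity except for $\Omega_{1j}=\Omega_{j1}=a$ and $\Omega_{jj}=1+a^2$. Thus $J_S=1$, $J_{\{1,j\}}=J_V=1+a^2$, and
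$$\mu_j=\mu_j^*=a^2/(1+a^2)\ge mL/(4n).$$
The process is Gaussian and $(m-1)$-dependent, $\sum_i\|\Phi_i\|_{op}\le(1+a)^2$, and the increments in $\theta$ are nonrandom. So Assumptions 3.1 and 3.2 hold, as does Condition 4.1 when $m=1$.

Revealing the entire series $\omega_{1,\cdot}$ can only increase the divergence. Conditioning on that series gives
$$\mathrm{KL}(\mathsf P_j\|\mathsf P_0)\le\frac n2\,\mathbb E\Big(\frac am\sum_{i=0}^{m-1}\omega_{1,t-i}\Big)^2=\frac{na^2}{2m}=\frac L4 .$$

It remains to check Condition 4.2. Compare the law of $(Z_t)_{t\ge1}$ given $(\omega_t)_{t\le0}$ with the law obtained when these past innovations are zero. The divergence is
$$\frac12\sum_{t=1}^{m-1}\Big(\frac am\sum_{i=t}^{m-1}\omega_{1,t-i}\Big)^2,$$
whose mean is at most $a^2/4$. By the inequalities of Pinsker and Jensen, the expected total variation distance is at most $a/\sqrt8$. The triangle inequality then gives $b(i)\le b(0)\le a$. Also $b(i)=0$ for $i\ge m$. If $L\le n^{1-\gamma}$ and $m=\lfloor(\gamma/4)\log n\rfloor$, then $a\le e^{-m}$ for large $n$. Hence $b(i)\le e^{-i}$ for all $i$.

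(c) Fix an even, infinitely differentiable function $\varphi_0$ supported on $[-1,1]$, with $\varphi_0(0)=1$, $|\varphi_0|\le1$ and $\int\varphi_0=0$. Put
$$h_0=(L/(4n))^{1/(2\alpha+1)},\qquad a=h_0^\alpha,\qquad\varphi(y)=a\varphi_0(y/h_0).$$
Let $y$ be uniform on $[-1,1]$, and take $x=z_1=1$ and $\pi=1/2$. Given $y$, let $z_2,\dots,z_k$ be independent signs. Under $\mathsf P_0$ they have mean zero. Under $\mathsf P_j$, the only change is $\mathbb E[z_j|y]=\varphi(y)$.

The density of $y$ given $z$ is $\{1+z_j\varphi(y)\}/2$, whose Hölder norm of order $\alpha$ is bounded. Hoeffding's inequality, applied given $y$, bounds $\|u'z\|_8$. So Condition 4.3 holds. All moments are valid because $\varphi$ is even. Moreover $\Omega=I/4$ and $\Gamma=(\mathbf e_1+a\mathbf e_j)/2$. Hence
$$\mu_j=\mu_j^*=\frac{a^2}{1+a^2}\ge\frac18\Big(\frac Ln\Big)^{2\alpha/(2\alpha+1)}.$$
Bounding the divergence of each observation by its $\chi^2$ divergence gives
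$$\mathrm{KL}(\mathsf P_j\|\mathsf P_0)\le n\,\mathbb E\varphi(y)^2\le na^2h_0=L/4.\qquad∎$$
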